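# Average-Reward Intermittently Observable Stochastic Games: Duality Gaps and a Characterization of Limit Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite zero-sum stochastic game has a long-run average value when the players see the state. This paper studies the case where the state is broadcast over an erasure channel and reaches both players with probability $\rho\in(0,1)$, independently at each stage. Under a recurrence assumption, the value still exists. Without it, we characterize the lower and upper limits of the finite-horizon values as functions of $\rho$. For rewards in $[0,1]$, they are exactly the lower and upper limits of sequences of continuous functions into $[0,1]$. One finite game, with a single real parameter in its transitions, realizes all such pairs. In this game, the two limits are also the best long-run guarantees of the two players. Consequently, the long-run value can be any Baire class one function of $\rho$ into $[0,1]$, and the set of $\rho$ for which it exists can be any $F_{\sigma\delta}$ set. With rational data, the duality gap can equal one for every $\rho\in(0,1)$, and no algorithm approximates the value even when it is known to exist.

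## I. Introduction

Markov decision processes (MDPs) and stochastic games [1] are standard models of sequential decisions under uncertainty. In networked systems, the state often reaches the decision-makers through a link that drops packets. Intermittently observable MDPs (IOMDPs) [2] model this: at each stage, the state is received exactly with probability $\rho$, and nothing is received otherwise.

For one controller, this form of partial observation is benign. Avrachenkov, Dhiman and Kavitha [3] show that recurrence of the underlying MDP makes the belief MDP unichain and removes the duality gap from the average-reward linear programs. They propose multichain models and sensitivity to the parameters as the next questions. Asadi, Chatterjee and Lurie [4] approximate the long-run value, without recurrence, for revealing partially observable MDPs, a class that contains all IOMDPs. Under general partial observation no such algorithm exists [5].

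In the Lagrangian problem of [3], the opponent of the controller only selects a multiplier. We consider an opponent who also acts on the system, such as a competing user or a worst-case disturbance. Absence of a duality gap then means existence of the uniform value. For $\rho=1$, the limit value exists by Bewley and Kohlberg [6], and the uniform value by Mertens and Neyman [7]. Do these theorems survive packet losses, and how does the value depend on $\rho$?

For general public signals, Ziliotto [8] showed that the limit value need not exist. Renault and Ziliotto [9] enlarged the oscillation to almost the whole reward range. Chatterjee, Lurie, Saona and Ziliotto [10] proved existence and approximability under a Doeblin condition on beliefs, and gave a weakly ergodic counterexample. In these counterexamples, the signals are designed together with the dynamics. An erasure channel leaves no such freedom, since the exact state becomes common knowledge every $1/\rho$ stages on average, whatever the players do. For games with revelations, the closest result known to us is the undecidability of a qualitative co-Büchi problem in [11].

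In this paper, we determine all possible lower and upper limits of the finite-horizon values. These values are continuous in $\rho$ for each horizon, and we prove that this is the only restriction on their limits. In particular, the theorems of [6], [7] fail at every loss rate in $(0,1)$, and the algorithmic result of [4] does not extend to two players. To our knowledge, oscillation over the whole reward range, and the description of the possible values in Corollary 3, are new even for general public signals.

The construction builds on earlier ideas. The contest in which each player trades delay against a risk of absorption comes from [8]; see also [12]. Checking a counter machine through exponentially rare events is due to Freivalds [13] and Condon and Lipton [14]. We add three ingredients:

- a password that neutralizes the announcements of the state;
- a program that fixes the trade-off between delay and risk at all time scales;
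- a quadratic scoring rule, in the sense of Brier [15], paid in waiting time, through which the game measures $\rho$.

## II. Finite Stochastic Game Model

A zero-sum stochastic game is a tuple $(\mathcal S,\mathcal A_1,\mathcal A_2,P,r,s_1)$. At stage $t\ge1$, the players simultaneously choose actions $a_t^1\in\mathcal A_1$ and $a_t^2\in\mathcal A_2$. Player 1 earns $r_t=r(s_t,a_t^1,a_t^2)$ and player 2 earns $1-r_t$. The next state has law $P(\cdot\mid s_t,a_t^1,a_t^2)$. The following holds throughout.

**A.1** *The state and action spaces are finite, and $0\le r\le1$.*

A game is *rational* if all entries of $P$ and $r$ are rational. The next assumption is used only in Theorem 1.

**A.2** *There are a state $s_*$ and $H<\infty$ such that, from every state and however the actions are chosen, the expected time until the next visit to $s_*$ is at most $H$.*

It holds if the MDP controlled jointly by the two players is recurrent, which is the assumption of [3].

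## III. Intermittently Observable Game Model

At the start of each stage, the state is *announced* to both players with probability $\rho$, independently of everything else. Otherwise, neither receives anything. The players know $s_1$ and observe past actions. Strategies may be randomized and history dependent. Define

$$\gamma_T(\pi_1,\pi_2)=\frac1T\sum_{t=1}^T\mathbb E[r_t].$$

Let $v_T(\rho)$ be the value for this payoff. Let $v^\lambda(\rho)$ be the value for the discounted payoff $\sum_t\lambda(1-\lambda)^{t-1}\mathbb E[r_t]$. The long-run guarantees of the players are

$$\underline v(\rho)=\sup_{\pi_1}\liminf_{T\to\infty}\inf_{\pi_2}\gamma_T,\qquad 
\overline v(\rho)=\inf_{\pi_2}\limsup_{T\to\infty}\sup_{\pi_1}\gamma_T .$$

They satisfy

$$\underline v\le\liminf_T v_T\le\limsup_T v_T\le\overline v. \tag{1}$$

The *limit value* is $\lim_Tv_T$, when it exists. We call $\overline v-\underline v$ the *duality gap*. If the gap vanishes, the common number is the *uniform value*.

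Coupling two channels gives

$$|v_T(\rho)-v_T(\rho')|\le T|\rho-\rho'|. \tag{2}$$

For a rational game and rational $\rho$, the number $v_T(\rho)$ is computed by a finite linear program.

The recurrent case follows from a standard regeneration argument, in the spirit of [3], [10]. We record it for comparison.

**Theorem 1 [Recurrent games].** *Assume A.1–2. For every $\rho\in(0,1]$, the uniform value $g(\rho)$ exists, and $|v_T(\rho)-g(\rho)|\le 2H/(\rho T)$.*

**Proof** is in the Appendix. $\Box$

Thus, under recurrence, the value is continuous in $\rho$ and can be approximated.

## IV. Duality Gap

We now drop A.2. Call a sequence of continuous functions $a_k:(0,1)\to[0,1]$ *computable* if an algorithm, given $k$, outputs a rational polynomial within $1/k$ of $a_k$ on $[1/k,1-1/k]$.

**Theorem 2 [Universality].**

*(i) There is a family of finite games $\Gamma_x$, $x\in[0,1]$, with common states, actions and rewards, and with transition probabilities affine in $2^{-x}$, that has the following property. For every sequence of continuous functions $a_k:(0,1)\to[0,1]$, there is an $x$ such that in $\Gamma_x$, for all $\rho\in(0,1)$,*

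$$\begin{aligned}
\underline v(\rho)&=\liminf_{T\to\infty}v_T(\rho)=\liminf_{\lambda\to0}v^\lambda(\rho)=\liminf_{k\to\infty}a_k(\rho),\\
\overline v(\rho)&=\limsup_{T\to\infty}v_T(\rho)=\limsup_{\lambda\to0}v^\lambda(\rho)=\limsup_{k\to\infty}a_k(\rho).
\end{aligned} \tag{3}$$

*(ii) If $(a_k)$ is computable, then a rational game satisfying (3) for all $\rho\in(0,1)$ can be computed from its algorithm.*

In our games, one player at a time earns nothing. That player can attempt a trial, which consists of spelling out a run of a program. Success puts the opponent in the same position, and failure loses forever. Longer runs offer better odds but are completed less often. The horizon therefore determines the odds that each player can afford, and their ratio determines the value.

### A. Programs

A *program* is a finite directed multigraph with an initial vertex, a terminal vertex without outgoing edges, and finitely many counters. A *run* is a finite path from the initial vertex to the terminal vertex.

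Counters take values in $\mathbb Z$, and there is also a register $\theta\in[0,1]$. All of them start at zero. Each edge has one of the following labels.

- $\mathrm{inc}(c)$ or $\mathrm{dec}(c)$ adds $+1$ or $-1$ to counter $c$.
- $\mathrm{test}(c)$ sets $c$ to zero. The absolute value of $c$ just before is the *fault* of this test.
- $\mathrm{bit}(b)$, for $b\in\{0,1\}$, replaces $\theta$ by $(\theta+b)/2$.
- $\mathrm{bonus}$ collects the factor $1+\theta$ and then sets $\theta$ to zero.
- $\mathrm{toll}(1)$, $\mathrm{toll}(2)$ and $\mathrm{idle}$ change nothing.

No edge is ever blocked, so runs may have nonzero faults. We only use programs in which, along every run, each change of a counter is eventually followed by a test of that counter.

For a run $w$, let $G(w)$ be the product of the collected factors, and put

$$D(w)=\prod_{\text{tests}}\frac{4^{f}+4^{-f}}2,\qquad \omega(w)=\frac{G(w)}{D(w)},$$

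where $f$ is the fault of the test. We call $\omega(w)$ the *odds* of $w$.

For $\rho\in(0,1)$ and $x\in[0,1]$, define

$$u=\log_2\frac4{1-\rho}>2,\qquad z=(z_1,z_2)=\Big(\frac1u,\frac xu\Big)\in[0,\tfrac12]^2. \tag{4}$$

If a path $w$ has $|w|$ edges, of which $m_l$ are labelled $\mathrm{toll}(l)$, its *cost* is $\mathrm{cost}(w)=|w|+z_1m_1+z_2m_2$. For a run, set

$$p^+(w)=\tfrac12\,2^{-u\,\mathrm{cost}(w)}G(w),\qquad p^-(w)=\tfrac12\,2^{-u\,\mathrm{cost}(w)}D(w). \tag{5}$$

Thus $p^+(w)/p^-(w)=\omega(w)$.

### B. The game

Fix $x$ and two programs $\mathcal P_1,\mathcal P_2$. We write $j$ for the opponent of player $i$.

**States.** Player $i$ has a ready state $R_i$, an absorbing losing state $L_i$, and finitely many *trial states*. A trial state records a vertex of $\mathcal P_i$ and the following variables:

- a mode, good or bad;
- a sign $\sigma_c\in\{-1,1\}$ for each counter $c$;
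- a flag in $\{0,1\}$;
- a password in $\{0,1\}$.

The counters and the register are not stored. Let $Z_i$ consist of $R_i$ and the trial states of $i$. Player $i$ earns $0$ in $Z_i\cup\{L_i\}$ and $1$ elsewhere. The initial state is $R_1$.

**Actions.** Player $i$ may play *start*, *wait*, an edge of $\mathcal P_i$, or a *guess* $0$ or $1$.

**Transitions.** The state $R_i$ persists until $i$ plays *start*, which *launches a trial*. The next state is then a trial state at the initial vertex. Its flag is $0$, and its mode, signs and password are independent and uniform.

In a trial state of $i$, the first applicable rule below is used.

1. If $j$ makes a guess, the next state is $R_i$ when the guess equals the password, and $L_j$ otherwise.
2. If $i$ does not play an edge leaving the current vertex, the next state is $R_i$.
3. Otherwise, the trial survives the edge with the probability in Table I. If it does not survive, the next state is $R_i$.

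| Edge and mode | Survival probability |
|---|---|
| $\mathrm{toll}(1)$ | $1/8$ |
| $\mathrm{toll}(2)$ | $2^{-x}/4$ |
| $\mathrm{bonus}$, good mode | $(1+\text{flag})/4$ |
| $\mathrm{inc}(c)$, bad mode | $4^{\sigma_c}/4$ |
| $\mathrm{dec}(c)$, bad mode | $4^{-\sigma_c}/4$ |
| all other cases | $1/4$ |

*Table I: Survival probabilities in a trial.*

A surviving trial moves along the edge and draws a fresh password. In addition, $\mathrm{test}(c)$ redraws $\sigma_c$, $\mathrm{bit}(b)$ overwrites the flag by $b$ with probability $1/2$, and $\mathrm{bonus}$ sets the flag to $0$.

On reaching the terminal vertex, the trial *succeeds* in good mode, and the next state is $R_j$. In bad mode it *fails*, and the next state is $L_i$.

**Protocol strategies.** Given runs $w_1,w_2,\dots$ of $\mathcal P_i$, the *protocol strategy* of player $i$ is as follows.

- When $R_i$ is announced at stage $t$, play *start*, and then play the edges of $w_t$ in order. Any new announcement cancels the remaining edges.
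- When a trial state of $j$ is announced, guess its password.
- In all other cases, play *wait*.

**Lemma 1 [Outcome of a trial].** *Let $i$ use a protocol strategy and let $j$ use any pure strategy. Condition on the entire play up to the launch of a trial.*

*(i) For a trial of $j$, the probabilities of success and failure are either $(0,0)$, or $(p^+(w),p^-(w))$ for some run $w$ of $\mathcal P_j$.*

*(ii) For a trial of $i$ launched at stage $t$, they are either $(0,0)$ or $(p^+(w_t),p^-(w_t))$. In both cases, the trial ends in an absorbing state with probability at least $p^-(w_t)/2$.*

**Proof:** An announcement of a trial state ends the trial without success or failure. Indeed, $i$ then guesses the password in case (i), and waits in case (ii). As long as nothing is announced, both players follow action sequences that are determined at the launch. These sequences are independent of the variables drawn during the trial.

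Suppose that the owner's sequence spells a run $w$ and the other player makes no guess meanwhile. There is no announcement during its $|w|$ stages with probability $(1-\rho)^{|w|}$. Together with the factors $1/4$ and the tolls, this gives $2^{-u\,\mathrm{cost}(w)}$.

In good mode, the flags at different bonus edges are independent, and the mean of each is the current value of $\theta$. Averaging over them gives $G(w)$. In bad mode, each counter has an independent sign between consecutive tests. A net change $f$ over such a stretch contributes $\mathbb E[4^{\sigma f}]=(4^f+4^{-f})/2$. Averaging gives $D(w)$. Hence the probabilities are those in (5).

In every other case, success and failure are impossible. In (ii), this happens only when $j$ plans a guess at one of the $|w_t|$ stages. The trial reaches the first such stage without an announcement with probability at least $p^-(w_t)$. The guess is then wrong with probability $1/2$. $\Box$

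### C. The odds available at a given horizon

The next lemma lets us prescribe the best odds that each player can afford within about $t$ stages.

**Lemma 2 [Prescribed odds].** *Let an algorithm list rational polynomials $f_1,f_2,\dots$ in two variables, with $f_{k+1}-f_k\to0$ uniformly on $[0,\frac12]^2$. From it, one can compute programs $\mathcal P_1,\mathcal P_2$ with the following property. For every $\rho\in(0,1)$ and $x\in[0,1]$, there are*

- *a nondecreasing function $h\ge1$ with $\sum_t 1/(t\,h(t))<\infty$, and*
- *a nondecreasing integer function $k(t)$ that takes all large values and satisfies $k(t^4)\le k(t)+1$ for large $t$,*

*such that, with $\ell_1(t)=f_{k(t)}(z)$ and $\ell_2(t)=0$, the following hold for every $\varepsilon>0$, all large $t$, and $i=1,2$:*

*(i) some run $w$ of $\mathcal P_i$ has $\omega(w)\ge h(t)e^{\ell_i(t)-\varepsilon}$ and $p^-(w)\ge h(t)/t$;*

*(ii) every run $w$ of $\mathcal P_i$ with $\omega(w)>h(t)e^{\ell_i(t)+\varepsilon}$ has $p^+(w)\le1/t$.*

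**Proof** is in the Appendix. $\Box$

Note that $h(t)\to\infty$. Consider the game built from these programs, and write $\Lambda(y)=1/(1+e^{-y})$.

**Lemma 3 [Guarantees].** *Fix $\rho\in(0,1)$, $x\in[0,1]$ and $\varepsilon>0$. For every large $t_0$, there are protocol strategies $\pi_1^*,\pi_2^*$ such that, for all $T\ge t_0$,*

$$\inf_{\pi_2}\gamma_T(\pi_1^*,\pi_2)\ge\min_{t_0\le t\le T}\Lambda(\ell_1(t))-\varepsilon,\qquad
\sup_{\pi_1}\gamma_T(\pi_1,\pi_2^*)\le\max_{t_0\le t\le T}\Lambda(\ell_1(t))+\varepsilon .$$

**Proof:** Write $t'=\max(t,t_0)$. Player $i$ takes as $w_t$ the run given by Lemma 2(i) at time $t'$. It suffices to consider a pure strategy of $j$. Put

$$m=\min_{t_0\le t\le T}\ell_i(t),\qquad M=\max_{t_0\le t\le T}\ell_j(t).$$

*Probability of losing.* Consider only trials launched at stages $t\le T$. Let $q_i$ be the probability that one of these trials of $i$ fails. Let $X_i$ be the expected sum of $1/h(t')$ over the successful ones, where $t$ is the launch stage. Define $q_j$ and $X_j$ in the same way. Since failure is absorbing, $q_i+q_j\le1$.

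By Lemmas 1(ii) and 2(i),

$$e^{m-\varepsilon}q_i\le X_i.$$

By Lemma 2(ii), every run of $\mathcal P_j$ satisfies, for $t\le T$,

$$\frac{p^+(w)}{h(t')}\le e^{M+\varepsilon}p^-(w)+\frac1{t'h(t')}.$$

At most one trial is launched per stage, so Lemma 1(i) gives

$$X_j\le e^{M+\varepsilon}q_j+\sum_{t\ge1}\frac1{t'h(t')}.$$

The successes of the two players alternate, and $h$ is nondecreasing. Matching each success of $i$ with the preceding success of $j$ leaves at most one unmatched. Therefore $X_i\le X_j+1/h(t_0)$.

Combining these bounds,

$$e^{m-\varepsilon}q_i\le e^{M+\varepsilon}(1-q_i)+\eta,\qquad 
\eta=\frac2{h(t_0)}+\sum_{t>t_0}\frac1{t\,h(t)}.$$

One of $m,M$ is zero, so $e^{m-\varepsilon}+e^{M+\varepsilon}\ge e^{-\varepsilon}$. It follows that

$$1-q_i\ge\Lambda(m-M-2\varepsilon)-e^{\varepsilon}\eta. \tag{6}$$

Player $i$ never guesses wrongly, and hence enters $L_i$ only through a failure.

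*Time spent in $Z_i$.* By Lemmas 1(ii) and 2(i), each trial of $i$ launched by stage $T$ leads to absorption with conditional probability at least $h(t_0)/(2T)$. Absorption occurs at most once. The expected number of these trials is therefore at most $2T/h(t_0)$.

Every announced stage in $Z_i$ either launches a trial of $i$ or ends one. Whether a stage is announced is independent of its state. Thus the expected number of stages $t\le T$ in $Z_i$ is at most $4T/(\rho h(t_0))$.

By (6), the average reward of $i$ is at least

$$\Lambda(m-M-2\varepsilon)-e^\varepsilon\eta-\frac4{\rho h(t_0)}.$$

The function $\Lambda$ is $\frac14$-Lipschitz, and the last two terms vanish as $t_0\to\infty$, uniformly in $T$. Using $\Lambda(-y)=1-\Lambda(y)$ for $i=2$ completes the proof. $\Box$

### D. Proof of Theorem 2

*Encoding the sequence.* Choose rational polynomials $\tilde a_k$ within $1/k$ of $a_k$ on $[1/k,1-1/k]$. We first construct continuous functions $b_k$ on $[0,1]^2$, uniformly computable to any precision, and a number $x$. They will be such that $b_k(\rho,x)$ has the same lower and upper limits as $a_k(\rho)$ for every $\rho\in(0,1)$.

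For part (ii), take $b_k(\rho,\cdot)=\tilde a_k(\rho)$ and $x=1$.

For part (i), fix an effective enumeration of the rational polynomials, and let $e_k$ be the number of $\tilde a_k$. Let $\delta_1\delta_2\cdots$ be the binary string $0^{e_1}1\,0^{e_2}1\cdots$, and put $x=\sum_l2\delta_l3^{-l}$.

Each of the $2^k$ closed intervals at step $k$ of the Cantor construction corresponds to a string of $k$ digits. When the second argument lies in that interval, let $b_k$ be the last polynomial in $\rho$ completely specified by the string, or zero if there is none. Interpolate linearly in the second argument across the gaps.

The functions $b_k$ do not depend on $(a_k)$. After finitely many zeros, the sequence $b_k(\cdot,x)$ lists $\tilde a_1,\tilde a_2,\dots$, each repeated finitely often.

*Changing variables.* Put $\rho(z_1)=1-4\cdot2^{-1/z_1}$ and $\rho(0)=1$. On $[0,\frac12]^2$, consider the continuous function

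$$b_k\Big(\rho(z_1),\ \min\Big\{1,\frac{z_2}{\max(z_1,1/k)}\Big\}\Big).$$

At the point (4), it equals $b_k(\rho,x)$ for all large $k$. Truncate it to $[\frac1{k+2},1-\frac1{k+2}]$, apply $\Lambda^{-1}$, and approximate the result within $1/k$ by a rational polynomial. Between the $k$-th polynomial and the next, insert finitely many rational convex combinations of the two, so that consecutive terms differ by at most $1/k$.

All these operations are effective. Call the resulting sequence $(f_k)$. It satisfies the hypothesis of Lemma 2. The inserted terms lie pointwise between their endpoints, so $\Lambda(f_k(z))$ has the same lower and upper limits as $a_k(\rho)$.

Build the game from the programs of Lemma 2. In part (i), these programs do not depend on $(a_k)$. In part (ii), the game is rational and is obtained effectively.

*Finite horizons.* Fix $\rho$. Lemma 3 with $t_0=T$ gives

$$v_T(\rho)=\Lambda(f_{k(T)}(z))+o(1).$$

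Since $k(T)$ is nondecreasing and takes all large values, the assertions about $v_T$ follow.

*Long-run guarantees.* In Lemma 3, let $T\to\infty$, then $t_0\to\infty$, and then $\varepsilon\to0$. This gives $\underline v\ge\liminf_ka_k$ and $\overline v\le\limsup_ka_k$. The reverse inequalities follow from (1).

*Discounted values.* The discounted payoff equals the average $\sum_T\lambda^2T(1-\lambda)^{T-1}\gamma_T$. For $t_0=\lceil\lambda^{-1/2}\rceil$, the weight outside $[t_0,t_0^4]$ tends to zero as $\lambda\to0$. On this interval $\ell_1$ varies by $o(1)$, because $k(t_0^4)\le k(t_0)+1$. Lemma 3 gives $v^\lambda(\rho)=\Lambda(\ell_1(t_0))+o(1)$, which completes (3). $\Box$

**Remark.** Recurrence in Theorem 1 cannot be weakened to the requirement that the players can jointly reach any state from any other. Add an action that returns the game to $R_1$ when both players use it, and acts as *wait* otherwise. Then delete the states that are unreachable from $R_1$. Protocol strategies never use the new action, so (3) is unchanged.

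## V. Consequences

All games in this section satisfy A.1, and A.2 is not assumed.

### A. Dependence on the reception probability

A function is of *Baire class one* if it is a pointwise limit of continuous functions. An $F_{\sigma\delta}$ set is a countable intersection of countable unions of closed sets.

**Corollary 1 [Characterization].**

*(i) A pair of functions on $(0,1)$ equals $(\liminf_Tv_T,\limsup_Tv_T)$ for some game if and only if it equals $(\liminf_ka_k,\limsup_ka_k)$ for some continuous functions $a_k:(0,1)\to[0,1]$.*

*(ii) A function $g:(0,1)\to[0,1]$ is the uniform value of some game at every $\rho\in(0,1)$ if and only if it is of Baire class one.*

*(iii) A set $E\subseteq(0,1)$ is the set of $\rho\in(0,1)$ at which some fixed game has a limit value if and only if $E$ is $F_{\sigma\delta}$. The game can then be chosen to have a uniform value on $E$.*

**Proof:** Necessity follows from (2), using the Cauchy criterion in (iii). Sufficiency in (i) and (ii) is Theorem 2.

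For (iii), we recall a construction for the Hahn–Sierpiński theorem on convergence sets (see [16]). Write $E=\bigcap_l\bigcup_mE_{l,m}$, with $E_{l,m}$ closed in $(0,1)$ and increasing in $m$. For each $(l,m)$, choose countably many continuous functions into $[0,1]$ that vanish on $E_{l,m}$. Require that at each point outside $E_{l,m}$, only finitely many are nonzero and at least one equals $1$. Divide these functions by $l$, and list all of them in one sequence, interleaved with infinitely many zero functions.

If $\rho\in E$, then for each $l$ only finitely many terms are nonzero at $\rho$, so the sequence tends to $0$. If $\rho\notin E$, some value $1/l$ occurs infinitely often, so the sequence diverges. Now apply Theorem 2. $\Box$

For example, some finite game has a long-run value exactly when $\rho$ is irrational. Taking $a_k(\rho)=\min\{1,\max\{0,k(\rho-\frac12)\}\}$ gives a rational game with a critical reception probability. Its uniform value is $0$ on $(0,\frac12]$ and $1$ on $(\frac12,1)$.

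### B. Dependence on the horizon

**Corollary 2 [Maximal gap].** *There is a rational game in which, for every $\rho\in(0,1)$,*

$$\underline v=\liminf_Tv_T=0,\qquad \overline v=\limsup_Tv_T=1.$$

**Proof:** Apply Theorem 2(ii) to the constants $0,1,0,1,\dots$. $\Box$

### C. Computation of the value

**Corollary 3 [Rational games].** *Fix a rational $\rho\in(0,1)$.*

*(i) The uniform values of rational games are exactly the limits of convergent computable sequences of rationals in $[0,1]$.*

*(ii) No algorithm distinguishes rational games with uniform value $0$ from those with uniform value $1$.*

**Proof:** The sequence $v_T(\rho)$ is computable, and Theorem 2(ii) applies to sequences of constants. This proves (i). For (ii), take a Turing machine. Let $a_k=1$ if it halts within $k$ steps, and $a_k=0$ otherwise. The resulting game has uniform value $1$ if the machine halts, and $0$ if it does not. $\Box$

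## VI. Conclusion

We studied finite zero-sum stochastic games whose state is broadcast over an erasure channel. Under recurrence, the uniform value exists, is continuous in $\rho$, and can be approximated. Without recurrence, all three properties can fail. The lower and upper limits of the finite-horizon values on $(0,1)$ are exactly those of sequences of continuous functions into $[0,1]$, and a single one-parameter family of games realizes them all.

## VII. Future Work

Our games are large, and we have not determined how few states suffice for a duality gap. The guarantees $\underline v,\overline v$ are identified for the constructed games, but we have not characterized them for all games. The proof also needs both players to receive the same announcements. It does not cover separate erasure channels, or an opponent who always sees the state, as in robust IOMDPs.

## VIII. Appendix

**Proof of Theorem 1:** Each visit to $s_*$ is announced with probability $\rho$. From any situation, the expected wait for an announced visit is therefore at most $H/\rho$.

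Let $W_T$ be the value of the $T$-stage total-reward game that starts with $s_*$ announced. In a block of $T$ stages, a player can wait for such an announcement, and then follow an optimal strategy of that game until the block ends. The loss relative to that game is at most the waiting time. Using this in one block, and then in successive blocks, shows that $v_T$, $\underline v$ and $\overline v$ all lie within $H/(\rho T)$ of $W_T/T$. Letting $T\to\infty$ gives $\underline v=\overline v$, and the error bound follows. $\Box$

**Proof of Lemma 2:** The notation $\tilde O(\cdot)$ hides a fixed power of $\log n$. Constants may depend on the programs, $\rho$ and $x$.

*Step 1: Slowing down the sequence.* Take a Turing machine that prints $f_1,f_2,\dots$, at most one symbol per step. It lists all coefficients up to the degree, as fractions in binary. Let $\kappa(n)$ be the number of polynomials completed within $\lfloor\log_2\log_2n\rfloor$ steps, with $\kappa(1)=0$ and $f_0=0$.

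For $\mathcal P_1$, put $F_n=f_{\kappa(n)}$. For $\mathcal P_2$, put $F_n=0$. The rest of the proof treats both programs together.

The description of $F_n$ has length $O(\log\log n)$. Hence its supremum norm and Lipschitz constant on $[0,\frac12]^2$ are $\tilde O(1)$. Also $\kappa(n)\to\infty$, and $|\kappa(m)-\kappa(n)|\le1$ for $\sqrt n\le m\le n^2$. Therefore

$$\max_{\sqrt n\le m\le n^2}\|F_m-F_n\|_\infty\to0. \tag{7}$$

Let $\theta_n\in[(n+1)^{-1/2},n^{-1/2})$ be obtained by rounding $(n+1)^{-1/2}$ upwards to $O(\log n)$ binary digits. The sequence $\theta_n$ is decreasing. Put

$$G_n=\prod_{m\le n}(1+\theta_m),\qquad\text{so that}\quad \ln G_n\sim2\sqrt n.$$

For an integer $d\ge3$ chosen in Step 3, define

$$\varphi(y)=5+\sum_{l=1}^2(y_l-y_l^2),\qquad \psi_n(y)=\Big(d+\frac12\Big)\frac{\varphi(y)F_n(y)}{\sqrt n}.$$

*Step 2: Subroutines.* Write $[U]$ for a loop that may traverse $U$ any number of times, including zero. Suppose $U$ does not touch $c$. A fault-free path through $[\mathrm{dec}(c)\,U]\,\mathrm{test}(c)$ requires $c\ge0$ initially, and traverses $U$ exactly $c$ times. In particular,

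$$\mathrm{move}(c,c')=[\mathrm{dec}(c)\,\mathrm{inc}(c')]\,\mathrm{test}(c)$$

transfers the content of $c$ to $c'$ using $2c+1$ edges. Moving $c$ to an empty counter and back certifies that $c\ge0$.

This implements the branching instruction of a counter machine. The zero branch is $\mathrm{test}(c)$. The nonzero branch is $\mathrm{dec}(c)$ followed by the certificate that $c\ge0$. Fault-free paths thus simulate counter machines with polynomial overhead. In turn, a counter machine simulates a halting computation on $O(\log n)$ tape cells in $n^{O(1)}$ steps, by storing the tape as integers [17].

*Step 3: The programs.* Each program has a distinguished counter $\nu$, and has the form

$$\mathrm{inc}(\nu)\ \ [\text{block}]\ \ [\mathrm{dec}(\nu)]\ \mathrm{test}(\nu).$$

The *index* $n$ of a block is the value of $\nu$ when the block begins. A block consists of four consecutive parts, which we describe by their fault-free behavior.

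1. Execute $[\mathrm{dec}(\nu)\,\mathrm{inc}(\nu')\,\mathrm{inc}(c_0)]\,\mathrm{test}(\nu)$, then $\mathrm{move}(\nu',\nu)$, then $\mathrm{inc}(\nu)$. This copies $n$ to the work counter $c_0$ and raises $\nu$ by one. The remaining parts never touch $\nu$ or $\nu'$.

2. For $l=1,2$, split a copy of $n$ freely as $n=2j_l+B_l$, with integers $j_l,B_l\ge0$. Put $y=(j_1/n,j_2/n)$. Compute an integer $A\ge0$ such that
$$A+2B_1+2B_2=n\big(5+|y|^2-\psi_n(y)\big)+O(1).$$
This is possible because $B_l\le n$ and $\psi_n\to0$ uniformly. Load $\theta_n$ into the register with bit edges, least significant digit first. Compute $Q=n^{d-1}$.

3. Move $Q$ to an empty counter and back, $A$ times. Then, for $l=1,2$, do the same $B_l$ times, with two $\mathrm{toll}(l)$ edges added to the loop of each move.

4. Empty and test every work counter, and traverse one bonus edge. This is the only bonus edge of the block.

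Every path through a block, faulty or not, passes the tests of parts 1 and 4. Hence each block starts with $\nu\ge1$, with all other counters at zero, and with $\theta=0$. A fault-free block therefore behaves as described, regardless of earlier faults.

We now choose $d$. The digits of $\theta_n$, and integers within $1$ of $n(5+|y|^2)$ and of $\frac12\sqrt n\,\varphi(y)F_n(y)$, are computable in space $O(\log n)$. These computations do not involve $d$, and their time bounds are explicit. Fix $d\ge3$ so that they take $O(n^{d-1})$ edges in both programs.

Forming $A$ from these integers, truncated below at zero, takes $O(n^2)$ edges. Nested loops produce $Q$ with $O(n^{d-1})$ edges. Thus parts 1, 2 and 4 of a fault-free block use $O(n^{d-1})$ edges in total.

*Step 4: Faults do not improve the odds.* For any run $w$, let $I(w)$ be the set of indices of its fault-free blocks. We claim that

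$$\omega(w)\le G_{|I(w)|}. \tag{8}$$

Consider a block with index $n$ and total fault $f\ge1$. If the two loops of part 1 are traversed $n'$ and $n''$ times, then $|n-n'|+|n'-n''|\le f$. The block leaves $\nu=n''+1$. So it lowers the index by at most $f-1$.

A fault-free block raises the index by one. Between two fault-free blocks with the same index $n$, some faulty block must take the index from above $n$ to at most $n$. A block with fault $f$ does this for at most $f-1$ values of $n$.

Let $\Phi$ be the total fault of $w$. Counting the repeated fault-free blocks together with the faulty ones shows that $w$ has at most $|I(w)|+\Phi$ blocks. Each block collects a factor of at most $2$, and $\theta_n$ is decreasing. Hence

$$G(w)\le2^\Phi\prod_{n\in I(w)}(1+\theta_n)\le2^\Phi G_{|I(w)|}.$$

Since $(4^f+4^{-f})/2\ge2^f$ for integers $f\ge0$, we also have $D(w)\ge2^\Phi$. This proves (8).

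*Step 5: Costs.* Part 3 of a fault-free block has $4Q(A+2B_1+2B_2)+O(n)$ edges, of which $4QB_l$ are labelled $\mathrm{toll}(l)$. We have $B_l=n(1-2y_l)$ and

$$5+|y|^2+\sum_lz_l(1-2y_l)=\varphi(z)+|z-y|^2.$$

The cost of the block is therefore

$$4n^d\big(\varphi(z)+|z-y|^2-\psi_n(y)\big)+O(n^{d-1}).$$

This is the scoring rule: although the program does not contain $z$, a cheap block must report a $y$ close to $z$.

Let $c_n$ be the least cost of a fault-free block with index $n$. The function $\psi_n$ has Lipschitz constant $K_n=\tilde O(n^{-1/2})$, so

$$|z-y|^2-\psi_n(y)\ge-\psi_n(z)-K_n^2/4.$$

Conversely, some admissible $y$ lies within $2/n$ of $z$. It follows that

$$c_n=4\varphi(z)\Big(n^d-\big(d+\tfrac12\big)n^{d-1/2}F_n(z)\Big)+\tilde O(n^{d-1}). \tag{9}$$

Sum (9), using (7) for indices at least $\sqrt n$. The smaller indices contribute $o(n^{d+1/2})$. We obtain

$$C_n:=\sum_{m\le n}c_m=4\varphi(z)\Big(\frac{n^{d+1}}{d+1}-n^{d+1/2}\big(F_n(z)+o(1)\big)\Big). \tag{10}$$

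No other set $I$ of $n$ indices is substantially cheaper. Indeed, with $\bar c=4\varphi(z)n^d$,

$$\sum_{m\in I}c_m-C_n=\sum_{m\in I,\ m>n}(c_m-\bar c)+\sum_{m\le n,\ m\notin I}(\bar c-c_m).$$

By (9), a term on the right can be negative only if $|m-n|=\tilde O(\sqrt n)$. Its size is then $\tilde O(n^{d-1/2})$. Thus, uniformly in $I$,

$$\sum_{m\in I}c_m\ge C_n-\tilde O(n^d). \tag{11}$$

*Step 6: The threshold at time $t$.* Define $N=N(t)\ge0$ by

$$\frac{4u\varphi(z)N^{d+1}}{d+1}=\log_2t,$$

and put $h(t)=G_{\lfloor N\rfloor}$ and $k(t)=\kappa(\lfloor N\rfloor)$, with $\kappa(0)=0$.

The quantity $\ln h(t)\sim2\sqrt N$ grows like a positive power of $\log t$. So $h(t)\ge(\log t)^2$ eventually, and $\sum_t1/(t\,h(t))<\infty$. Both $\lfloor N(t)\rfloor$ and $\kappa$ take all large integer values, and $N(t^4)\le2N(t)$. Hence $k(t)$ has the required properties.

Let $n=N+\xi\sqrt N$ be an integer, with $\xi=\tilde O(1)$. From the definition of $\theta_n$, and from (7) and (10),

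$$\ln G_n=\ln h(t)+\xi+o(1), \tag{12}$$

$$uC_n=\log_2t+4u\varphi(z)N^{d+1/2}\big(\xi-\ell_i(t)+o(1)\big). \tag{13}$$

For part (i), take $n=\lceil N+(\ell_i(t)-\varepsilon/2)\sqrt N\rceil$. Let $w$ be the fault-free run made of the cheapest blocks with indices $1,\dots,n$. Its odds are $G_n$, which is at least $h(t)e^{\ell_i(t)-\varepsilon}$ for large $t$, by (12). Its cost is $C_n+O(n)$, and $D(w)=1$. By (5) and (13), for large $t$,

$$p^-(w)\ge\frac1t\,2^{\varepsilon N^{d+1/2}}\ge\frac{h(t)}t.$$

For part (ii), take $n=\lceil N+(\ell_i(t)+\varepsilon/2)\sqrt N\rceil$, and suppose that $\omega(w)>h(t)e^{\ell_i(t)+\varepsilon}$. For large $t$, (12) gives $\omega(w)>G_n$. By (8), $I(w)$ contains a set $I$ of $n$ indices.

Each block of $w$ contributes to $p^+(w)$ a factor of at most $2\cdot2^{-u\,\mathrm{cost}(\text{block})}$, which is at most one. Keep one fault-free block for each index in $I$, and bound all other factors by one. By (11) and (13),

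$$\log_2p^+(w)\le n-uC_n+\tilde O(n^d)\le-\log_2t$$

for all large $t$, uniformly in $w$. $\Box$
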